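\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\numberwithin{table}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}[1]{\langle #1\rangle}
\newcommand{\dep}{\mathsf{depth}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\High}{\mathsf{High}}
\newcommand{\Trim}{\mathsf{Trim}}
\newcommand{\spl}{\mathsf{split}}
\newcommand{\lift}{\mathsf{lift}}
\newcommand{\tow}{\mathsf{tower}}

\title{Privately Estimating Black-Box Statistics\\ with Linear Dependence on $\log^*$ of the Range}
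\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinke and Steinke showed how to estimate any black-box statistic with finite range $\Y\subseteq\mathbb{R}$ under $(\eps,\delta)$-differential privacy. Given $n$ samples, their algorithm evaluates the statistic on subsets of size $n-m$, and the number of subsets is exponential in $t=\frac1\eps\log(1/\delta)\exp(O(\log^*|\Y|))$. Their lower bound stays bounded as $\Y$ grows. We replace the factor $\exp(O(\log^*|\Y|))$ by $O(L)$, for an explicit $L\le\log^*|\Y|$, whenever $n-m$ is at most a small constant times $\eps n/L$. We also prove that the new value of $t$ is optimal up to a constant factor for non-adaptive algorithms. Up to constants, our condition admits every subset size for which $\mathrm{poly}(1/\delta)$ non-adaptive evaluations can suffice. With that many evaluations, privacy multiplies the sample size by $\Theta(L/\eps)$.
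\end{abstract}

{\small\tableofcontents}
\newpage

\section{Introduction}

Suppose an estimator $f$ is accurate on $N$ independent samples, and we can run it but cannot analyse it. How many samples, and how many runs, does it take to reach the same accuracy under differential privacy \cite{DMNS06}?

Sample-and-aggregate \cite{NRS07} runs $f$ on disjoint parts of the data. It needs few runs, but the sample size is multiplied by the number of parts. Linder, Raskhodnikova, Smith, and Steinke \cite{LRSS25} add only a few samples, but run $f$ on all large subsets. Steinke and Steinke \cite{SS26} connected these extremes. They run $f$ on $k$ subsets of size $N=n-m$, chosen so that no $t$ data points meet all of them. The least possible $k$ is the covering number $C(n,m,t)\ge (n/m)^t$, and their main theorem takes
\begin{equation}\label{eq:old}
t=\frac1\eps\log(1/\delta)\exp(O(\log^*|\Y|)),
\end{equation}
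where $\Y$ is the range of $f$. The number of runs is therefore doubly exponential in $\log^*|\Y|$. They single out the dependence on $|\Y|$ as the main gap between their upper and lower bounds.

The factor $\exp(O(\log^*|\Y|))$ comes from a call to private quasi-concave optimisation. For that problem an exponential dependence on $\log^*|\Y|$ is necessary \cite{CLNSS23}, so a better solver for it will not help. On the other hand, when the subsets are disjoint, the values can be aggregated at a cost nearly linear in $\log^*|\Y|$ \cite{CLNSS23}. We show that linear dependence is possible for overlapping subsets too.

\subsection{Our Contributions}

Our upper and lower bounds both depend on the range through
\begin{equation}\label{eq:L}
L:=1+\max\{0,\ \log^*|\Y|-\log^*(1/\delta)\}.
\end{equation}
If $|\Y|\ge2$ and $\delta<1$, then $L\le\log^*|\Y|$. Our main result has the same three guarantees as Theorem~1.1 of \cite{SS26}, with a smaller $t$.

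\begin{theorem}[Main Result]\label{thm:main}
There is a universal constant $\kappa$ for which the following holds. Let $\Y\subseteq\mathbb{R}$ be finite and $\X$ arbitrary. Let $0<\eps\le1$ and $0<\delta\le\eps2^{-L}$. Let $n,m,t\in\mathbb{N}$ satisfy
\begin{equation}\label{eq:params}
t=\left\lceil\frac{\kappa L}{\eps}\log\frac1\delta\right\rceil,\qquad n\ge8t,\qquad 1\le n-m\le\frac{\eps n}{\kappa L},
\end{equation}
and put
\begin{equation}\label{eq:k}
k=C(n,m,t)\le4t\cdot\exp\left(12t\cdot\frac{n-m}{n}\right).
\end{equation}
There is an algorithm $M^f:\X^n\to\Y$ that satisfies the following for every $f:\X^*\to\Y$.
\begin{itemize}
\item \textbf{Privacy:} $M^f$ is $(\eps,\delta)$-differentially private.
\item \textbf{Statistical Accuracy:} For every distribution $\cD$ on $\X$ and all $\alpha,\beta,\nu$,
\[
\PP_{X\gets\cD^{n-m}}[|f(X)-\nu|\le\alpha]\ge1-\beta
\quad\Longrightarrow\quad
\PP_{X\gets\cD^{n}}[|M^f(X)-\nu|\le\alpha]\ge1-k\beta .
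\]
\item \textbf{Oracle Efficiency:} $M^f$ uses $f$ and its input only through the values of $f$ on $k$ subsets of size $n-m$, whose indices are fixed in advance.
\end{itemize}
\end{theorem}

Some remarks on the statement:
\begin{enumerate}
\item Compared with Equation~\ref{eq:old}, the dependence of $t$ on $\log^*|\Y|$ drops from exponential to linear. This reduces both the number of evaluations and the factor $k$ in the failure probability.
\item The theorem requires $n-m\le\eps n/\kappa L$, and we do not improve on \cite{SS26} for larger subsets. In our range, $k\le\mathrm{poly}(1/\delta)$. Theorem~\ref{thm:lower} below shows that a non-adaptive algorithm with $k\le\mathrm{poly}(1/\delta)$ must have $n-m=O(\eps n/L)$. So, up to constants, the theorem covers the whole polynomial part of the tradeoff curve.
\item At the end of this range, a statistic that needs $N$ samples is made private with
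\[
n=O\left(\frac{L}{\eps}\big(N+\log(1/\delta)\big)\right)
\]
samples and $\mathrm{poly}(1/\delta)$ evaluations. With the same budget of evaluations, \cite{SS26} multiplies $N$ by $\exp(O(\log^*|\Y|))/\eps$.
\item The condition on $\delta$ holds whenever $\delta\le\eps2^{-\log^*|\Y|}$.
\item With an explicit choice of subsets, the failure probability improves to $(11k\beta/g)^{g/4}$ for some $g=\Omega(L/\eps)$. The running time is then polynomial apart from a factor $(\log k)^{O(L)}$. See Theorem~\ref{thm:explicit}.
\end{enumerate}

The number $k$ plays two roles in Theorem~\ref{thm:main}: it counts evaluations and it multiplies $\beta$. In both roles the exponent in Equation~\ref{eq:k} is optimal up to a constant factor. Call an algorithm \emph{non-adaptive} if it evaluates $f$ only on subsets of its input whose indices are chosen independently of $f$ and of the input. Our algorithm and that of \cite{SS26} are non-adaptive.

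\begin{theorem}[Lower Bound]\label{thm:lower}
There is a universal constant $\delta_0>0$ for which the following holds. Let $0<\eps\le1$ and $0<\delta\le\min\{\delta_0,\eps^2,2^{-L}\}$, and let $\Y\subseteq\mathbb{R}$ be finite with $|\Y|\ge1/\delta$. Put
\[
\tau=\frac{L}{144\eps}\log\frac1\delta,
\]
and let $n\ge\tau$ and $0\le m<n$. Let $\X=\Y\cup\{\star,\bot\}$ and $\beta\ge0$. Suppose that, for every $f:\X^*\to\Y$, the algorithm $M^f:\X^n\to\Y$ is $(\eps,\delta)$-differentially private and satisfies, for all $\cD,\nu,\alpha$,
\begin{equation}\label{eq:weak}
\PP_{X\gets\cD^{n-m}}[|f(X)-\nu|\le\alpha]\ge1-\beta
\quad\Longrightarrow\quad
\PP_{X\gets\cD^{n}}[|M^f(X)-\nu|\le\alpha]\ge\frac12 .
\end{equation}
Then:
\begin{itemize}
\item[(i)] $\beta<\exp\left(-\tau\cdot\frac{n-m}{n}\right)$, however many queries $M$ makes.
\item[(ii)] If $M$ is non-adaptive and queries at most $k$ subsets, each of size $n-m$, then $k\ge\frac14\exp\left(\tau\cdot\frac{n-m}{n}\right)$. This holds even for $\beta=0$.
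\end{itemize}
\end{theorem}

Here $\tau=\Theta(t)$. By (i), every guarantee of the form ``failure probability at most $K\beta$'' has $K\ge\frac12\exp(\tau(n-m)/n)$, for adaptive algorithms as well.

\subsection{Our Techniques}

\textbf{Algorithm:}
For $I\subseteq\Y$, let $h(I)$ be the least number of data points that meet every queried subset whose value lies in $I$. The algorithm of \cite{SS26} uses $h$ only on rays $I=(y,\infty)$. We use it on all sets, and rely on three facts. Every $h(I)$ has sensitivity $1$, the function $h$ is subadditive, and it is supported on at most $k$ points.

We treat $h$ as if it counted the points of a dataset, and follow the TreeLog recursion of Kaplan, Ligett, Mansour, Naor, and Stemmer \cite{KLMNS20}. Put a binary tree over $\Y$. If some node has two children of large weight, the boundary between them is a good output. Otherwise, follow the heavier child down from the root, and map each point of $\Y$ to the height at which it leaves this path. This gives a problem of the same kind on about $\log_2|\Y|$ points.

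The bottom of the path is unstable, so the lowest heights must be discarded. For an ordinary dataset one deletes the $c$ lowest points, and neighbouring datasets remain neighbours. For a function that is only subadditive this fails. The cutoffs for two neighbours can differ by a set of weight comparable to $c$, and then the sensitivity grows at every level. Our main tool is a replacement for deletion:
\[
(\Low_c h)(I)=\min_{B}\ \max\{h(I\setminus B),\ h(I\cup B)-c\},
\]
where $B$ ranges over initial segments. This operator erases all information about the arrangement of an initial segment of weight at most $c$. It lowers the total weight by at most $c$, preserves subadditivity, and keeps the sensitivity at $1$. Each level of the recursion therefore costs an additive $O(c)$ in weight.

The recursion is deterministic and releases nothing. It produces a score of sensitivity $1$ that is positive on only $O(2^Lk/\delta)$ points, and we make one private selection among these. That selection dictates $c=O(\frac1\eps\log(2^Lk/\delta))$, so we need
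\[
t\gtrsim\frac{L}{\eps}\big(\log(1/\delta)+\log k\big).
\]
Now $\log k$ is about $t(n-m)/n$. The inequality can be solved for $t$ when $(n-m)/n$ is a small multiple of $\eps/L$, which explains the condition in Equation~\ref{eq:params}.

\textbf{Lower Bound:}
We take a hard instance of the interior point problem \cite{BNSV15} with $\Theta(L)$ points. Each point appears about $\frac1\eps\log(1/\delta)$ times in a sample that otherwise consists of blanks. The black box returns any non-blank entry it sees, so it errs only on a subset of blanks. If such subsets are too rare to matter, or too rare to be queried, then the estimator solves the hard instance.

\section{Related Work}

\subsection{Black-Box and Down-Local Algorithms}
Private evaluation of black-box functions goes back to \cite{NRS07,JR13}. The shifted inverse mechanism of Fang, Dong, and Yi \cite{FDY22} handles monotone functions by counting the deletions needed to cross a threshold. It was extended to arbitrary functions in \cite{LRSS25} and combined with covering designs in \cite{SS26}, the work closest to ours. The hitting-set form of the deletion count appears in \cite[Section~6.2]{SS26}. That paper also has pure and concentrated variants, in which $t$ grows with $\log|\Y|$ and $\sqrt{\log|\Y|}$ respectively.

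Brown, Linder, Majid, and Singhal \cite{BLMS26} give time-efficient algorithms whose privacy relies on $f$ being monotone. Afzali, Ashtiani, and Smith \cite{AAS26} treat vector-valued functions by a reduction to quasi-concave optimisation, and their bound for approximate privacy contains a factor $8^{\log^*|\Y|}$. Our notion of depth is close to the one-dimensional case of theirs.

\subsection{Interior Points and Quasi-Concave Optimisation}
The interior point problem asks for a value between the minimum and maximum of a dataset. The first algorithms with $\log^*$ dependence were exponential in $\log^*|\Y|$ \cite{BNS13,BNSV15,BDRS18}. TreeLog \cite{KLMNS20} made the dependence polynomial, and Cohen, Lyu, Nelson, Sarl\'os, and Stemmer \cite{CLNSS23} made it nearly linear. We take the heavy path, the map to heights, and the return to the endpoints of a node from these two papers. In their setting, one person contributes one value.

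For general quasi-concave optimisation the optimal error is $\widetilde\Theta(2^{\log^*|\Y|})$ \cite{CLNSS23}. Nissim, Tsfadia, and Yan \cite{NTY26} avoid this bound for objectives that are well approximated on subsamples. We avoid it using subadditivity and small support.

Our last step is a variant of the choosing mechanism \cite{BNS13,BNSV15}. Dharangutte and Sanyal \cite{DS27}, in their characterisation of private PAC learning, also follow a non-private stability construction with one truncated exponential mechanism.

\subsection{Lower Bounds}
The query lower bounds of \cite{LRSS25,SS26,BLMS26} allow adaptive queries, but they correspond to $t=O(\frac1\eps\log(1/\delta))$ however large $\Y$ is. The interior point problem and threshold learning need $\Omega(\log^*|\Y|)$ samples \cite{BNSV15,ALMM19}. For learning with $\delta=n^{-2}$, a further logarithmic factor is proved in \cite{DS27}. We use the construction of Bun, Nissim, Stemmer, and Vadhan \cite{BNSV15} to bound the number of queries and the failure probability.

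\section{Preliminaries}

\subsection{Notation}
Write $[n]=\{1,\dots,n\}$ and $\dom{D}=\{0,\dots,D-1\}$. Logarithms are natural unless a base is shown. Let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$, and let $\log^*z$ be the least $i\ge 0$ with $z\le\tow(i)$. For $x\in\X^n$ and $Q\subseteq[n]$, the tuple $x_Q$ lists the entries of $x$ indexed by $Q$. In an ordered set, $\{\le y\}$ denotes the elements that are at most $y$, and similarly for the other comparisons. An initial segment is a downward-closed set, possibly empty.

\begin{definition}[Submeasure]
A \emph{submeasure} on a finite totally ordered set is a function $h$ from its subsets to the nonnegative integers such that $h(\emptyset)=0$ and, for all $I,J$,
\[
h(I)\le h(I\cup J)\le h(I)+h(J).
\]
Its \emph{weight} $|h|$ is its value on the whole set. Its \emph{support} is $\{y:h(\{y\})>0\}$. We put
\[
\dep_h(y)=\min\{h(\{\le y\}),\,h(\{\ge y\})\},\qquad \|h-h'\|=\max_I|h(I)-h'(I)|.
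\]
\end{definition}
By subadditivity, $h(I)$ depends only on the intersection of $I$ with the support.

\subsection{Differential Privacy}
As in \cite{SS26}, a symbol $\bot\in\X$ marks an absent entry. Two datasets in $\X^n$ are neighbours if one is obtained from the other by turning one entry into $\bot$.

\begin{definition}[Differential Privacy \cite{DMNS06,DKMMN06}]
An algorithm $M$ is $(\eps,\delta)$-differentially private if $\PP[M(x)\in V]\le e^\eps\,\PP[M(x')\in V]+\delta$ for all neighbours $x,x'$ and all sets $V$ of outputs.
\end{definition}

Our upper bounds hold, with the same proofs, when one entry may be replaced arbitrarily. For the lower bound we use group privacy, which follows by iterating the definition. If $x$ and $x'$ are at most $j$ neighbouring steps apart, then
\begin{equation}\label{eq:group}
\PP[M(x)\in V]\le e^{j\eps}\big(\PP[M(x')\in V]+\delta/\eps\big).
\end{equation}

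\subsection{Truncated Exponential Mechanism}
We use the exponential mechanism \cite{MT07} restricted to outputs of positive score. The following lemma is proved in Appendix~\ref{app:em}.

\begin{lemma}\label{lem:em}
Let $\eps\in(0,1]$ and $\delta\in(0,1)$. For each dataset $x$, let $q_x:\Y\to\mathbb{Z}_{\ge0}$ be positive at no more than $K$ points, where $K\ge1$, and satisfy $\max_yq_x(y)\ge\frac2\eps\log(4K/\delta)$. Suppose $|q_x(y)-q_{x'}(y)|\le1$ for all $y$ and all neighbours $x,x'$. Then sampling $y$ from $\{y:q_x(y)>0\}$ with probability proportional to $e^{\eps q_x(y)/2}$ is $(\eps,\delta)$-differentially private.
\end{lemma}

\subsection{Covering Designs}
The \emph{hitting number} of a family of nonempty sets is the least size of a set that meets all of them. For the empty family it is $0$. An \emph{$(n,m,t)$-covering design} is a list $S_1,\dots,S_k$ of $m$-element subsets of $[n]$ such that every set of at most $t$ elements lies in some $S_i$. The least such $k$ is $C(n,m,t)$. We call the complements $Q_i=[n]\setminus S_i$ the \emph{queries}. For $m<n$, the covering property says that the queries have hitting number greater than $t$.

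We use Tur\'an's construction from disjoint complete hypergraphs (see \cite{Sid95}), applied to blocks of indices. Appendix~\ref{app:design} gives the details.

\begin{proposition}\label{prop:design}
Let $N=n-m\ge1$ and $t\ge1$, with $n\ge\max\{4N,8t\}$. Put $g=\min\{t,\lfloor n/4N\rfloor\}$ and $a=\lceil t/g\rceil$. There is an $(n,m,t)$-covering design of size
\[
k=g\binom{2a}{a}\le4t\cdot e^{12tN/n}
\]
of the following form. The set $[n]$ contains $g$ disjoint groups, each made of $2a$ disjoint intervals called blocks, and all blocks have the same length. For each choice of $a$ blocks from one group, there is a query consisting of the $N$ smallest elements of their union.
\end{proposition}

\section{Our Algorithm}

For a submeasure $h$ and an integer $c\ge0$, define
\begin{equation}\label{eq:low}
(\Low_ch)(I)=\min_{B}\ \max\{h(I\setminus B),\ h(I\cup B)-c\},
\end{equation}
where $B$ ranges over initial segments. Define $\High_c$ in the same way for the reversed order, and let $\Trim_ch=\High_c(\Low_ch)$.

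Throughout this section $\eps\in(0,1]$ and $\delta\in(0,1)$, the number of queries is $k$, and
\begin{equation}\label{eq:sb}
b=\lceil1/\delta\rceil+2,\qquad s=\left\lceil\frac2\eps\log\frac{20\cdot2^Lk}{\delta^2}\right\rceil .
\end{equation}
We identify $\Y$ with $\dom{|\Y|}$, preserving order. Algorithm~\ref{alg:est} is the estimator, and Algorithm~\ref{alg:score} computes the score it samples from.

\begin{algorithm}[ht]
\caption{Private Black-Box Estimator}\label{alg:est}
\begin{algorithmic}
\Procedure{Estimate}{$f,\ x\in\X^n,\ Q_1,\dots,Q_k\subseteq[n]$}
\State Evaluate $f(x_{Q_i})$ for every $i\in[k]$.
\State For $I\subseteq\Y$, let $h_x(I)$ be the hitting number of $\{Q_i:f(x_{Q_i})\in I\}$.
\State Let $H$ be the hitting number of $\{Q_1,\dots,Q_k\}$. \Comment{$|h_x|=H$ for every $x$.}
\State $q_x\gets\textsc{Score}(\Trim_{\lfloor H/4\rfloor}h_x,\ |\Y|)$.
\State \Return $y\in\{y:q_x(y)>0\}$, drawn with probability proportional to $e^{\eps q_x(y)/2}$.
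\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:score} uses the complete binary tree over $\dom{2^d}$. Its nodes at height $j$ are the dyadic intervals of length $2^j$. Every $y\ne0$ is the smallest element of the right child of exactly one node. If that node has children $U_0,U_1$, define
\[
\spl_h(y)=\min\{h(U_0),h(U_1)\}.
\]
Put $\spl_h(0)=0$ and $\Gamma_h=\max_y\spl_h(y)$.

The \emph{heavy path} $P_d\supset P_{d-1}\supset\dots\supset P_0$ starts at the root and always moves to the child with larger $h$, going left on ties. Let $\pi(y)$ be the least $j$ with $y\in P_j$, and let $(\pi h)(J)=h(\pi^{-1}(J))$. This is a submeasure on $\dom{d+1}$. With $P_{-1}=\emptyset$, it satisfies
\begin{equation}\label{eq:push}
(\pi h)(\{\le j\})=h(P_j),\qquad(\pi h)(\{\ge j\})=h(P_d\setminus P_{j-1}).
\end{equation}

\begin{algorithm}[ht]
\caption{Sparse Score of a Submeasure}\label{alg:score}
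\begin{algorithmic}
\Procedure{Score}{$h,\ D$} \Comment{$h$ is a submeasure on $\dom{D}$.}
\State \textbf{if} $D\le b$ \textbf{then return} $\dep_h$.
\State Let $d=\lceil\log_2D\rceil$, and extend $h$ to $\dom{2^d}$ by $h(I)=h(I\cap\dom{D})$.
\State Find the heavy path $P_d,\dots,P_0$, and let $\hat h=\Trim_{4s}(\pi h)$.
\State $\hat q\gets\textsc{Score}(\hat h,\ d+1)$.
\State $\lift_h(y)\gets\max\{\hat q(j):y\in\{\min P_j,\max P_j\}\}$. \Comment{$\max\emptyset=0$.}
\State $q(y)\gets\max\big\{\spl_h(y),\ \min\{\lift_h(y),\ \dep_h(y),\ 2s-\Gamma_h\}\big\}$.
\State \Return the restriction of $q$ to $\dom{D}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The term $\spl_h$ proposes points found at the current level, and $\lift_h$ proposes points found by the recursion. The term $\dep_h$ rejects proposals that lie outside the range of the support. The term $2s-\Gamma_h$ turns the recursion off gradually as the heavy path becomes unreliable.

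We need four facts about the score:
\begin{itemize}
\item[(i)] It is positive only between the smallest and largest points of the support.
\item[(ii)] It is positive at few points.
\item[(iii)] It has sensitivity $1$.
\item[(iv)] It is large somewhere.
\end{itemize}
They all rest on the following properties of trimming.

\begin{lemma}[Trimming]\label{lem:trim}
Let $h,h'$ be submeasures on the same ordered set, and let $c\ge0$ be an integer.
\begin{itemize}
\item[(a)] $\Trim_ch$ is a submeasure, and $h-2c\le\Trim_ch\le h$.
\item[(b)] If $\dep_{\Trim_ch}(y)>0$, then $\dep_h(y)>c$.
\item[(c)] Let $B_0$ be an initial segment with $h(B_0)\le c$ and $h'(B_0)\le c$. Suppose $|h(J)-h'(J)|\le1$ for every $J$ that contains $B_0$ or is disjoint from $B_0$. Then $\|\Trim_ch-\Trim_ch'\|\le1$.
\end{itemize}
In particular, taking $B_0=\emptyset$, the conclusion of (c) holds whenever $\|h-h'\|\le1$.
\end{lemma}
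\begin{proof}
(a) The choice $B=\emptyset$ in Equation~\ref{eq:low} gives $\Low_ch\le h$. The first term of the maximum gives $\Low_ch\ge0$, and the second gives $\Low_ch\ge h-c$. Both terms are monotone in $I$, so $\Low_ch$ is monotone.

For subadditivity, let $B_1,B_2$ attain the minimum for $I_1,I_2$. Initial segments are nested, so we may assume $B_1\subseteq B_2$. Then
\begin{align*}
h\big((I_1\cup I_2)\setminus B_2\big)&\le h(I_1\setminus B_1)+h(I_2\setminus B_2),\\
h(I_1\cup I_2\cup B_2)-c&\le h(I_1\setminus B_1)+\big(h(I_2\cup B_2)-c\big).
\end{align*}
Each right-hand side is at most $(\Low_ch)(I_1)+(\Low_ch)(I_2)$. Thus $\Low_ch$ is a submeasure between $h-c$ and $h$. The same argument applies to $\High_c$, and (a) follows by composing the two.

(b) Suppose $h(\{\le y\})\le c$. The choice $I=B=\{\le y\}$ shows that $\Low_ch$ vanishes on $\{\le y\}$, and hence so does $\Trim_ch\le\Low_ch$. Suppose instead that $h(\{\ge y\})\le c$. Then $(\Low_ch)(\{\ge y\})\le c$, and the mirrored argument shows that $\High_c(\Low_ch)$ vanishes on $\{\ge y\}$.

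(c) Fix $I$. Since $h(B_0)\le c$, subadditivity gives $h(I\cup B_0)-c\le h(I\setminus B_0)$. So at $B=B_0$ the maximum in Equation~\ref{eq:low} equals $h(I\setminus B_0)$. At any $B\subseteq B_0$ it is at least $h(I\setminus B)\ge h(I\setminus B_0)$. The minimum may therefore be restricted to $B\supseteq B_0$, and the same is true for $h'$.

For such $B$, the set $I\setminus B$ is disjoint from $B_0$, and $I\cup B$ contains $B_0$. Every remaining term thus differs by at most $1$ between $h$ and $h'$, so $\|\Low_ch-\Low_ch'\|\le1$. The operator $\High_c$ only takes minima and maxima of values of its argument, shifted by constants, so it preserves this bound.
\end{proof}

By part (a), every recursive call of \textsc{Score} receives a submeasure. The recursion terminates, because $d+1<D$ when $D>b\ge4$. Let $\lambda(D)$ be the number of recursive calls made from domain size $D$.

\begin{lemma}[Support of the Score]\label{lem:support}
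Let $q=\textsc{Score}(h,D)$. Then $q$ is integer-valued and $0\le q\le\dep_h$. If the support of $h$ has at most $k$ points, then $q$ is positive at no more than $2^{\lambda(D)}(k+b)-k$ points. Finally, $\lambda(|\Y|)\le L$.
\end{lemma}
\begin{proof}
The children that define $\spl_h(y)$ satisfy $U_0\subseteq\{\le y\}$ and $U_1\subseteq\{\ge y\}$. Hence $0\le\spl_h\le\dep_h$, and the first claim follows from the definition of $q$.

We prove the second claim by induction on $\lambda=\lambda(D)$. For $\lambda=0$ the domain has at most $b$ points. Let $\lambda\ge1$. At most $k$ nodes have support points in both children, so $\spl_h$ is positive at no more than $k$ points. The support of $\hat h$ lies in the image under $\pi$ of the support of $h$, so the induction hypothesis applies to $\hat q$. Each $j$ with $\hat q(j)>0$ makes $\lift_h$ positive at no more than two points. The total is at most $k+2(2^{\lambda-1}(k+b)-k)=2^\lambda(k+b)-k$.

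For the last claim, suppose $D\le\tow(i+1)+2$ with $i\ge0$. Then $D\le2\cdot\tow(i+1)$, so $d+1\le\tow(i)+2$. Let $i_0=\log^*(1/\delta)-1\ge0$. By Equation~\ref{eq:L}, $|\Y|\le\tow(i_0+L)$. Unless the recursion has already stopped, the domain size after $L$ calls is at most $\tow(i_0)+2<1/\delta+2\le b$.
\end{proof}

\begin{lemma}[Sensitivity of the Score]\label{lem:sens}
Let $h,h'$ be submeasures on $\dom{D}$ with $\|h-h'\|\le1$. Then $q=\textsc{Score}(h,D)$ and $q'=\textsc{Score}(h',D)$ differ by at most $1$ at every point.
\end{lemma}
\begin{proof}
Primes denote objects computed from $h'$. Each of $\dep$, $\spl$ and $\Gamma$ differs by at most $1$ between $h$ and $h'$. This settles the case $D\le b$, and we continue by induction on $\lambda(D)$.

If $\Gamma_h\ge2s$ and $\Gamma_{h'}\ge2s$, then $q=\spl_h$ and $q'=\spl_{h'}$, and we are done. By symmetry, assume $\Gamma_h\le2s-1$. We claim that
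\begin{equation}\label{eq:claim}
\|\hat h-\hat h'\|\le1,\qquad\text{and}\qquad\hat q(j)=\hat q'(j)=0\ \text{ whenever }P_j\ne P'_j.
\end{equation}

If the two heavy paths coincide, then $\pi=\pi'$, and the claim follows from Lemma~\ref{lem:trim}(c) with $B_0=\emptyset$.

Otherwise, let $i\ge1$ be the least height with $P_i=P'_i$. The children of this node are $U=P_{i-1}$ and $U'=P'_{i-1}$. The path of $h$ chose $U$, so
\[
h(U')=\min\{h(U),h(U')\}\le\Gamma_h\le2s-1.
\]
The path of $h'$ chose $U'$, so $h'(U)\le h'(U')\le2s$, and therefore $h(U)\le2s+1$. By subadditivity,
\[
h(P_i)\le4s\qquad\text{and}\qquad h'(P_i)\le4s.
\]
Let $B_0=\{0,\dots,i\}$. Its preimage under both $\pi$ and $\pi'$ is $P_i$, and the two maps agree outside $P_i$. So any $J$ that contains $B_0$ or is disjoint from it has the same preimage under both maps, which gives $|(\pi h)(J)-(\pi'h')(J)|\le1$. Lemma~\ref{lem:trim}(c), applied to $\pi h$ and $\pi'h'$ with $c=4s$, now yields $\|\hat h-\hat h'\|\le1$.

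If $P_j\ne P'_j$, then $j<i$, so $j$ has depth at most $4s$ under both $\pi h$ and $\pi'h'$. By Lemma~\ref{lem:trim}(b), it has depth $0$ under $\hat h$ and $\hat h'$. Lemma~\ref{lem:support} then gives $\hat q(j)=\hat q'(j)=0$. This proves Equation~\ref{eq:claim}.

By the first half of the claim and induction, $\hat q$ and $\hat q'$ differ by at most $1$. By the second half, the maxima defining $\lift_h(y)$ and $\lift_{h'}(y)$ may be restricted to heights with $P_j=P'_j$, and then they range over the same set. Hence $\lift_h$ and $\lift_{h'}$ differ by at most $1$. The score is built by minima and maxima from four quantities that each change by at most $1$, so it too changes by at most $1$.
\end{proof}

\begin{lemma}[Maximum of the Score]\label{lem:large}
If $|h|\ge(8\lambda(D)+2)s$, then $q=\textsc{Score}(h,D)$ satisfies $\max_yq(y)\ge s$.
\end{lemma}
\begin{proof}
We use induction on $\lambda(D)$. If $\lambda(D)=0$, take the least $y$ with $h(\{\le y\})\ge s$. Then $h(\{\ge y\})\ge|h|-h(\{<y\})>s$, so $\dep_h(y)\ge s$.

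Let $\lambda(D)\ge1$. Points outside $\dom{D}$ have depth $0$ and hence score $0$, so it suffices to find $y\in\dom{2^d}$ with $q(y)\ge s$. If $\Gamma_h\ge s$, a maximiser of $\spl_h$ works. Assume $\Gamma_h<s$, so that $2s-\Gamma_h>s$.

Lemma~\ref{lem:trim}(a) gives $|\hat h|\ge|h|-8s$. By induction, some $j$ has $\hat q(j)\ge s$. Both endpoints of $P_j$ then have $\lift_h\ge s$, and it remains to show that one of them has $\dep_h\ge s$. By Lemma~\ref{lem:support}, $\dep_{\hat h}(j)>0$. Lemma~\ref{lem:trim}(b) and Equation~\ref{eq:push} give
\[
h(P_j)>4s\qquad\text{and}\qquad h(P_d\setminus P_{j-1})>4s.
\]
If $j=0$, the single point of $P_0$ has depth greater than $4s$. If $j\ge1$, then
\[
P_d\setminus P_{j-1}=\{<\min P_j\}\ \cup\ (P_j\setminus P_{j-1})\ \cup\ \{>\max P_j\}.
\]
The middle set is the lighter child of $P_j$, so its value under $h$ is at most $\Gamma_h<s$. One of the outer sets therefore has value greater than $s$. If it is the left one, take $y=\min P_j$. Then $\{\le y\}$ contains that set and $\{\ge y\}$ contains $P_j$, so $\dep_h(y)>s$. If it is the right one, take $y=\max P_j$ and argue symmetrically.
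\end{proof}

These lemmas give a guarantee for any family of queries whose hitting number is large compared with the logarithm of its size.

\begin{theorem}[Main Result -- General Version]\label{thm:general}
Let $\Y\subseteq\mathbb{R}$ be finite, $\eps\in(0,1]$ and $\delta\in(0,1)$. Let $Q_1,\dots,Q_k\subseteq[n]$ be nonempty sets with hitting number
\begin{equation}\label{eq:H}
H\ge20Ls=20L\left\lceil\frac2\eps\log\frac{20\cdot2^Lk}{\delta^2}\right\rceil .
\end{equation}
For any $f:\X^*\to\Y$, let $M^f$ be Algorithm~\ref{alg:est} with these queries.
\begin{itemize}
\item \textbf{Privacy:} $M^f$ is $(\eps,\delta)$-differentially private.
\item \textbf{Accuracy:} For every $x$, with probability $1$, we have $\dep_{h_x}(M^f(x))>H/4$. In particular,
\[
\min_{i\in[k]}f(x_{Q_i})\le M^f(x)\le\max_{i\in[k]}f(x_{Q_i}).
\]
\item \textbf{Oracle Efficiency:} $M^f(x)$ uses $f$ and $x$ only through $f(x_{Q_1}),\dots,f(x_{Q_k})$.
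\end{itemize}
\end{theorem}
\begin{proof}
The union of hitting sets for two families hits their union, so $h_x$ is a submeasure. Its weight is $H$, and its support is the set of values $f(x_{Q_i})$.

Let $x,x'$ differ only in entry $p$. Queries that avoid $p$ have the same value on both datasets. So adding $p$ to a hitting set for $\{Q_i:f(x_{Q_i})\in I\}$ gives a hitting set for $\{Q_i:f(x'_{Q_i})\in I\}$. By symmetry, $\|h_x-h_{x'}\|\le1$. Lemmas~\ref{lem:trim}(c) and~\ref{lem:sens} show that $q_x$ and $q_{x'}$ differ by at most $1$.

The submeasure passed to \textsc{Score} has at most $k$ support points. Since $b\le4/\delta$, Lemma~\ref{lem:support} shows that $q_x$ is positive at no more than $K=5\cdot2^Lk/\delta$ points. The same submeasure has weight at least $H/2\ge10Ls\ge(8L+2)s$. By Lemma~\ref{lem:large}, $\max_yq_x(y)\ge s\ge\frac2\eps\log(4K/\delta)$. Privacy follows from Lemma~\ref{lem:em}.

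The output has positive score. By Lemma~\ref{lem:support}, it has positive depth under $\Trim_{\lfloor H/4\rfloor}h_x$. By Lemma~\ref{lem:trim}(b), its depth under $h_x$ is at least $\lfloor H/4\rfloor+1>H/4$. A point of positive depth has a support point at or below it and one at or above it. The last property is clear from the algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa=3000$ and write $N=n-m$. Equation~\ref{eq:params} implies the hypotheses of Proposition~\ref{prop:design}, which gives the bound in Equation~\ref{eq:k}.

Consider any $(n,m,t)$-covering design of size $k\le4te^{12tN/n}$. Its queries have hitting number $H>t$, so Equation~\ref{eq:H} holds once we show $20Ls\le t$. Since $\eps\le1$, we have $s\le\frac3\eps\log(20\cdot2^Lk/\delta^2)$. Thus
\[
20Ls\le\frac{60L}{\eps}\log\frac{80\cdot2^Lt}{\delta^2}+\frac{720LN}{\eps n}\cdot t.
\]
The second term is at most $t/2$, because $N\le\eps n/\kappa L$. For the first term, the assumption $\delta\le\eps2^{-L}$ gives $\delta\le1/2$, $2^L\le1/\delta$ and $L/\eps\le1/\delta$. Hence $t\le2\kappa/\delta^2$, and
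\[
\frac{80\cdot2^Lt}{\delta^2}\le\frac{160\kappa}{\delta^5}\le\frac{2^{19}}{\delta^5}\le\delta^{-24}.
\]
So the first term is at most $\frac{1440L}{\eps}\log(1/\delta)\le t/2$.

Apply Theorem~\ref{thm:general} to a design of minimum size. This gives privacy and oracle efficiency. If $X\gets\cD^n$, each $X_{Q_i}$ has distribution $\cD^{n-m}$. With probability at least $1-k\beta$, all $k$ values $f(X_{Q_i})$ lie in $[\nu-\alpha,\nu+\alpha]$, and then so does the output.
\end{proof}

\subsection{An Explicit Variant}

Using the design of Proposition~\ref{prop:design} in place of a minimum one has two benefits. Its groups fail independently, and its hitting numbers are easy to compute. For the running time, we assume that elements of $\Y$ are given by their ranks and that real arithmetic in the final sampling step has unit cost.

\begin{theorem}[Main Result -- Explicit Version]\label{thm:explicit}
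Under the hypotheses of Theorem~\ref{thm:main}, run Algorithm~\ref{alg:est} on the design of Proposition~\ref{prop:design}. It has $g=\Omega(L/\eps)$ groups and $k\le4t\exp(12t(n-m)/n)$ queries. All guarantees of Theorem~\ref{thm:main} hold with this $k$, and in addition:
\begin{itemize}
\item \textbf{Confidence:} The failure probability is at most $(11k\beta/g)^{g/4}$.
\item \textbf{Running Time:} Apart from the $k$ evaluations of $f$, the algorithm takes time
\[
\mathrm{poly}(n,k,1/\delta,\log|\Y|)\cdot(\log k)^{O(L)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The preceding proof verifies Equation~\ref{eq:H} for this design, so the guarantees of Theorem~\ref{thm:main} follow as before. The bound on $g$ follows from Equation~\ref{eq:params}.

Call a group \emph{bad} if one of its $k/g$ queries has a value outside $[\nu-\alpha,\nu+\alpha]$. The groups are bad independently, each with probability at most $\gamma=k\beta/g$. They are disjoint copies of one set system, so the queries of each group have hitting number $H/g$.

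Suppose the output $y$ exceeds $\nu+\alpha$. Then every query with value at least $y$ lies in a bad group. Since $h_X(\{\ge y\})>H/4$, more than $g/4$ groups are bad. The same holds if $y<\nu-\alpha$. With $j=\lfloor g/4\rfloor+1$, the failure probability is at most $\binom gj\gamma^j\le(4e\gamma)^j$. This is at most $(11\gamma)^{g/4}$ if $11\gamma\le1$, and otherwise the claim is trivial.

For the running time, every submeasure that occurs is supported within a known list of at most $k$ points, namely the images of the oracle values. We represent a set by its intersection with this list, and evaluate submeasures only on demand.

The value $h_x(I)$ is a sum over groups. Each query meets each block in an initial segment of that block, so a minimum hitting set can be chosen among the first elements of blocks. There are $4^a\le k^2$ such choices per group, and we try them all.

In Equation~\ref{eq:low}, at most $k+1$ initial segments are distinct on the list. The first term is nonincreasing in $B$ and the second is nondecreasing. Binary search for their crossing finds the minimum with $O(\log k)$ evaluations of $h$. At most $2L+2$ operators $\Low$ or $\High$ are nested, so one evaluation at any level costs $\mathrm{poly}(k,\log|\Y|)\cdot(\log k)^{O(L)}$.

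Each call of \textsc{Score} evaluates its submeasure on the children of the at most $k$ nodes where the list branches. These values determine $\spl_h$, $\Gamma_h$ and the heavy path. It also computes depths, either where $\lift_h>0$ or at the at most $b$ points of the base case. By Lemma~\ref{lem:support}, this is $O(2^L(k+b))$ evaluations in all, and $2^L\le1/\delta$.
\end{proof}

\section{Lower Bound}

An \emph{interior point} of a tuple $z$ is a value in $[\min z,\max z]$. Our reduction repeats each entry of $z$ many times, so it yields an interior point algorithm with only weak privacy. For $\Lambda\ge1$ and $\eta\ge0$, call an algorithm $A$ \emph{$(\Lambda,\eta)$-stable} if
\[
\PP[A(z)\in V]\le\Lambda\cdot\PP[A(z')\in V]+\eta
\]
for all $V$ and all $z,z'$ that differ in at most one entry. The next lemma is the lower bound of \cite{BNSV15}, with the base case adapted to large $\Lambda$. Appendix~\ref{app:ip} gives the proof.

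\begin{lemma}\label{lem:ip}
Let $B\ge2$ be an integer, and put $D_1=B$ and $D_{\ell+1}=B^{D_\ell}$. For each $\ell\ge1$ there is a distribution $\mathcal{H}_\ell$ on $\dom{D_\ell}^\ell$ such that every $(\Lambda,\eta)$-stable $A:\dom{D_\ell}^\ell\to\dom{D_\ell}$ satisfies
\[
\PP_{z\gets\mathcal{H}_\ell}[\min z\le A(z)\le\max z]\le\ell\,(\Lambda/B+\eta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B=\lceil1/\delta\rceil$ and $\ell=\max\{1,\lfloor L/2\rfloor\}$, so that $L/3\le\ell\le L$. We first check that $D_\ell\le|\Y|$. For $\ell=1$ this is the assumption $|\Y|\ge1/\delta$. For $\ell\ge2$, the bound $D_{i+1}\le D_i^{D_i}\le2^{2^{D_i}}$ gives
\[
\log^*D_\ell\le\log^*(1/\delta)+2\ell-2\le\log^*(1/\delta)+L-2<\log^*|\Y|.
\]
Identify $\dom{D_\ell}$ with the $D_\ell$ smallest elements of $\Y$.

For $z\in\dom{D_\ell}^\ell$, define a distribution $\cD_z$ as follows. It picks each index $i\in[\ell]$ with probability $\tau/(\ell n)$ and then returns $z_i$. With the remaining probability $1-\tau/n$ it returns $\star$. A fixed set of $n-m$ samples consists entirely of $\star$ with probability
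\begin{equation}\label{eq:blank}
(1-\tau/n)^{n-m}\le\rho:=\exp\left(-\tau\cdot\frac{n-m}{n}\right).
\end{equation}
For $y\in\Y$, let $f_y$ return the first entry of its input that lies in $\Y$, or $y$ if there is none. Fix $y_0=\min\Y$. Let $A(z)$ draw $X\gets\cD_z^n$ and return $M^{f_{y_0}}(X)$, replacing any output outside $\dom{D_\ell}$ by $y_0$.

We show that $A$ is stable. Let $z,z'$ differ in entry $i$, and couple the two samples by using the same indices. They differ in at most $W$ positions, where $W$ is the number of times index $i$ is picked. Put $r=\frac{1}{8\eps}\log(1/\delta)$. The binomial variable $W$ has mean $\tau/\ell\le r/6$, so the Chernoff bound gives
\[
\PP[W\ge r]\le(e/6)^r\le2^{-r}\le\delta^{1/12}.
\]
When $W<r$, the samples are at most $2r$ neighbouring steps apart. We have $e^{2r\eps}=\delta^{-1/4}$ and $\delta/\eps\le\delta^{1/2}$. Averaging Equation~\ref{eq:group} over the indices gives
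\[
\PP[A(z)\in V]\le\delta^{-1/4}\,\PP[A(z')\in V]+\delta^{1/4}+\delta^{1/12}.
\]
So $A$ is $(\delta^{-1/4},2\delta^{1/12})$-stable. By Lemma~\ref{lem:ip}, some $z$ satisfies
\begin{equation}\label{eq:fail}
\PP_{X\gets\cD_z^n}\big[\min z\le M^{f_{y_0}}(X)\le\max z\big]\le3L\delta^{1/12}\le3\log_2(1/\delta)\,\delta^{1/12}\le\frac14,
\end{equation}
provided $\delta_0$ is small enough. Fix this $z$, and choose $\nu,\alpha$ with $[\nu-\alpha,\nu+\alpha]=[\min z,\max z]$.

(i) By Equation~\ref{eq:blank}, the value of $f_{y_0}$ on $\cD_z^{n-m}$ lies in this interval with probability at least $1-\rho$. If $\beta\ge\rho$, then Equation~\ref{eq:weak} contradicts Equation~\ref{eq:fail}.

(ii) The value of $f_{z_1}$ on $\cD_z^{n-m}$ always lies in the interval. By Equation~\ref{eq:weak}, so does $M^{f_{z_1}}(X)$ with probability at least $1/2$. Run $M^{f_{z_1}}$ and $M^{f_{y_0}}$ on the same $X$ with the same coins. They agree unless some queried subset consists entirely of $\star$. The queried indices are independent of $X$, so this has probability at most $k\rho$. Equation~\ref{eq:fail} gives $1/2\le1/4+k\rho$, that is, $k\ge1/(4\rho)$.
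\end{proof}

\section{Discussion}

Let $k^*$ be the least number of non-adaptive evaluations with which the guarantees of Theorem~\ref{thm:main} can be met. When the hypotheses of both Theorems~\ref{thm:main} and~\ref{thm:lower} hold, we have shown that
\[
\frac14\left(\frac nm\right)^{\Omega(t)}\le k^*\le4t\left(\frac nm\right)^{O(t)},\qquad t=\Theta\left(\frac L\eps\log\frac1\delta\right).
\]

\subsection{Interpretation}
It is often more useful to fix a budget of evaluations and ask for the sample overhead $n/(n-m)$. Table~\ref{tab:overhead} does this. Line~3 uses essentially disjoint subsets. Lines~4 and~5 use overlap, and by Theorem~\ref{thm:lower} their overheads are optimal up to constants for non-adaptive algorithms. Line~5 keeps the advantages of both earlier methods: like Line~2 it has no factor $\log(1/\delta)$, and like Line~1 it has no exponential in $\log^*|\Y|$.

\begin{table}[ht]
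\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|c|}
\hline
&Method&Evaluations&Overhead $n/(n-m)$\\
\hline\hline
1&Sample-and-aggregate with \cite{CLNSS23}&one per part&$\widetilde O\big(\frac1\eps\log^*|\Y|\cdot\log^2(1/\delta)\big)$\\
\hline
2&\cite{SS26}&$\mathrm{poly}(1/\delta)$&$\frac1\eps\exp(O(\log^*|\Y|))$\\
\hline
3&Theorem~\ref{thm:main}&$O(t)$&$O(t)$\\
\hline
4&Theorem~\ref{thm:main}&$\mathrm{poly}(t)$&$O(t/\log t)$\\
\hline
5&Theorem~\ref{thm:main}&$\mathrm{poly}(1/\delta)$&$O(L/\eps)$\\
\hline
\end{tabular}
\caption{Sample overhead for a given number of evaluations. Here $L\le\log^*|\Y|$ and $t=\Theta(\frac L\eps\log(1/\delta))$. Requirements on $n$ alone, such as $n\ge8t$, are omitted.}
\label{tab:overhead}
\end{table}

A smaller overhead asks more of the black box. In Line~5, its failure probability $\beta$ must be polynomially small in $\delta$. Theorem~\ref{thm:lower}(i) shows that every algorithm with this overhead needs the same.

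\subsection{Limitations \& Further Work}
Our upper bound does not apply when $n-m$ is much larger than $\eps n/L$, and in particular it does not apply to the case $m=t$ studied in \cite{LRSS25}. The obstacle is the term $\log k$ in Equation~\ref{eq:sb}, which every level of the recursion pays.

Our lower bound on the number of queries is only for non-adaptive algorithms. In the hard instance, an adaptive algorithm could use the oracle to locate the non-blank entries. We do not know whether adaptivity reduces the number of queries in general, although by Theorem~\ref{thm:lower}(i) it cannot improve the exponent in the loss of confidence by more than a constant factor.

Finally, we have not optimised constants. The gain is asymptotic, and for ranges of moderate size the pure and concentrated variants in \cite{SS26} give a smaller $t$.

\appendix

\section{Truncated Exponential Mechanism}\label{app:em}

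\begin{proof}[Proof of Lemma~\ref{lem:em}]
Fix neighbours $x,x'$. Let $w(y)=e^{\eps q_x(y)/2}$ if $q_x(y)>0$, and $w(y)=0$ otherwise. Write $w(V)=\sum_{y\in V}w(y)$ and $Z=w(\Y)$. Define $w'$ and $Z'$ likewise for $x'$. By the assumption on the maximum score, $Z,Z'\ge4K/\delta$.

We have $w(y)\le e^{\eps/2}w'(y)$ unless $q_x(y)=1$ and $q_{x'}(y)=0$. There are at most $K$ such points, each with $w(y)=e^{\eps/2}$. Hence $w(V)\le e^{\eps/2}(w'(V)+K)$ for every $V$. By symmetry, $Z'\le e^{\eps/2}(Z+K)$. Therefore
\[
\frac{w(V)}{Z}\le\frac{w(V)}{Z+K}+\frac KZ\le e^\eps\,\frac{w'(V)+K}{Z'}+\frac KZ\le e^\eps\,\frac{w'(V)}{Z'}+\frac{e^\eps+1}{4}\,\delta .
\]
Since $\eps\le1$, the last term is at most $\delta$.
\end{proof}

\section{Covering Designs}\label{app:design}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
If $g=t$, then $a=1$. Otherwise $g=\lfloor n/4N\rfloor\ge n/8N$, so $t/g\le8tN/n\le N$. In both cases,
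\[
a\le N\qquad\text{and}\qquad a\le1+8tN/n.
\]
Use blocks of length $\lceil N/a\rceil\le2N/a$. A group of $2a$ blocks has at most $4N$ elements, so $g$ disjoint groups fit in $[n]$. Any $a$ blocks contain at least $N$ elements, so the queries are well defined.

A set $T$ with $|T|\le t\le ga$ has at most $a$ elements in some group. It misses at least $a$ blocks of that group, and hence it misses a query. So the complements of the queries form an $(n,m,t)$-covering design. Its size, counting any repeated queries, is
\[
g\binom{2a}{a}\le t\cdot4^a\le4t\cdot4^{8tN/n}\le4t\cdot e^{12tN/n}.\qedhere
\]
\end{proof}

\section{Interior Points}\label{app:ip}

\begin{proof}[Proof of Lemma~\ref{lem:ip}]
We follow the induction of \cite{BNSV15}. Let $\mathcal{H}_1$ be uniform on $\dom{B}$. For each $z$, stability gives $\PP[A(z)=z]\le\Lambda\,\PP[A(0)=z]+\eta$. The average of the right-hand side over $z$ is $\Lambda/B+\eta$.

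For the inductive step, view $\dom{D_{\ell+1}}$ as the strings of length $D_\ell$ over $\dom{B}$, in lexicographic order. Draw $z\gets\mathcal{H}_\ell$ and an independent uniform string $w_0$. For $i\in[\ell]$, let $w_i$ consist of the first $z_i$ symbols of $w_0$ followed by zeros. Let $\mathcal{H}_{\ell+1}$ be the distribution of $w=(w_0,\dots,w_\ell)$.

Let $A$ be $(\Lambda,\eta)$-stable, and let $p$ be the length of the longest common prefix of $A(w)$ and $w_0$. Define $A'(z)$ to draw $w_0$, form $w$, run $A$, and return $\min\{p,D_\ell-1\}$. For fixed $w_0$, changing $z_i$ changes only $w_i$. So $A'$ is $(\Lambda,\eta)$-stable.

All entries of $w$ share their first $\min z$ symbols, and so does any string between them. Thus, if $A(w)$ is an interior point of $w$, then $p\ge\min z$. In that case either $A'(z)$ is an interior point of $z$, or $p>\max z$. By induction, the first event has probability at most $\ell(\Lambda/B+\eta)$.

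In the second event, $A(w)$ agrees with $w_0$ at position $\max z+1$. Given $z,w_1,\dots,w_\ell$, the symbol of $w_0$ at that position is uniform. So $A(0,w_1,\dots,w_\ell)$ agrees with it with probability $1/B$. Applying stability for each fixed $(z,w_0)$ and averaging gives $\PP[p>\max z]\le\Lambda/B+\eta$. Adding the two bounds completes the induction.
\end{proof}

\end{document}
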